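# Link Scheduling by Random Bids: Size-Independent Delay for Multihop Poisson Traffic

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Messages arrive as a Poisson process at a radio network of arbitrary topology in which the active links must form a matching. Let $\rho<1$ be the length of the shortest link schedule that meets the average demand. For messages that follow given routes, and whose transmissions may be interrupted and resumed, we give a centralized algorithm whose mean end-to-end delay is at most $3/(1-\rho)$ times the mean end-to-end transmission time. The bound holds for every graph and every length distribution with finite mean, and no policy can improve the worst-case constant by more than a factor of six. The algorithm uses no traffic statistics and solves at most two weighted matching problems per event. If messages may be split among paths and relayed as fluid, the same rule also chooses the routes, and it keeps on average at most $3n/(2(1-\rho))$ messages in an $n$-node network. For indivisible unit packets in slotted time, with known rates and given routes of at most $H$ hops, we obtain mean delay $O((H+\log\frac1{1-\rho})/(1-\rho))$ by a policy that is not claimed to run in polynomial time.**

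## I. Introduction

Hajek and Sasaki [9] showed how to find, in polynomial time, the routes and the shortest link schedule that meet a given demand when the active links must form a matching. The length $\rho$ of that schedule determines whether the demand can be carried. It does not say how long a message will wait. If a fixed schedule is repeated and traffic arrives at random, then a link with demand $f_e$ behaves as a private server of speed about $f_e$, and its delay is of order $1/(f_e(1-\rho))$. This is unbounded as the network grows.

We show that $\rho$ also controls the delay. With interruptible transmissions, the mean delay can be held to $3/(1-\rho)$ times the mean transmission time, whatever the graph and the routes. For a single processor-sharing link the corresponding factor is $1/(1-\rho)$.

The earlier bounds known to us either sacrifice throughput or, on general graphs, grow with the network.

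- The maximum weight and backpressure policies of Tassiulas and Ephremides [19] achieve full throughput, but their standard delay bounds grow with the number of queues.
- Jagabathula and Shah [11] and Huang, Lin, and Wang [10] obtain per-flow delay proportional to the hop count, at the cost of a constant fraction of the capacity region.
- The closest work uses the store-and-forward allocation of Massoulié, analyzed by Bonald and Proutière [4]. Shah, Walton, and Zhong [17] emulate it in single-hop switched networks, and Walton [20] studies it in multihop networks. Shah and Xie [18] use it to obtain delay of order (hops)(length)$/(1-\rho)$ in acyclic wired networks. This allocation holds one queue's worth of messages for every constraint of the capacity region. For a nonbipartite graph there can be exponentially many constraints.
- Slotted time is difficult even for one hop on a bipartite graph. For uniform Bernoulli traffic, Ameen and Wang [1] recently obtained delay $O(\log(n/(1-\rho))/(1-\rho)^{1+c})$ for every fixed $c>0$.

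Our algorithm serves a maximum weight matching, but the weights are not queue lengths. A message that begins a hop makes a bid, chosen to raise the maximum weight by an independent exponential amount. The resulting process has an explicit equilibrium distribution. In equilibrium, each constraint with a positive dual variable accounts for about one queue's worth of messages. The dual solution can be chosen laminar, so there are only linearly many such constraints.

Section II describes the traffic models. Section III proves the bound $3/(1-\rho)$, and a bound for each individual route that has an extra factor of order $1+\log\frac1{1-\rho}$. Section IV treats joint routing and scheduling with unknown demand. Section V treats packets in slotted time. There, for delay averaged over all packets, we remove the throughput loss of [10] and [11]. Variations and limitations are collected in Section VI.

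## II. Link Schedules for Random Traffic

### A. Link Demand and Schedule Length

We use the notation of [9]. The network is a graph $(N,E)$ with $n$ nodes. The links at node $i$ form the set $E(i)$, and the links with both ends in $Q\subseteq N$ form the set $L(Q)$. An *odd set* is a set $Q$ of odd size at least three, and $s(Q)=(|Q|-1)/2$. For $F\subseteq E$, let $I(F)$ be the indicator vector of $F$, and write $x(F)=\sum_{e\in F}x_e$. For $f\in R_+^E$, put

$$d(f)=\max_i f(E(i)),\qquad Z(f)=\max_{Q\text{ odd}}f(L(Q))/s(Q).$$

Let $\boldsymbol M$ be the convex hull of the indicator vectors of matchings. The minimum schedule length $\tau(f)$ is the least $\tau$ with $f\in\tau\boldsymbol M$.

*Lemma 1 (Edmonds [7]; see [9, Lemma 1]):* $\tau(f)=\max\{d(f),Z(f)\}$.

Let $j$ range over the nodes and the odd sets, and fix $0\le\delta<1/2$. For a node put $F_j=E(j)$ and $b_j=1-\delta$. For an odd set put $F_j=L(j)$ and $b_j=s(j)$. Define

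$$\boldsymbol M_\delta=\{x\in R_+^E:\ x(F_j)\le b_j\text{ for all }j\}.$$

Thus $\boldsymbol M_\delta\subseteq\boldsymbol M_0=\boldsymbol M$.

### B. Three Traffic Models

Messages arrive at an initially empty network as a Poisson process of rate $\Lambda$, with independent and identically distributed types. The type specifies a length $\ell>0$, which is the time needed to send the message over one link. We assume only that $\mathbb E\ell<\infty$. The *mean delay* is the upper limit, as $t\to\infty$, of the expected total delay of the messages arriving by time $t$, divided by $\Lambda t$. All policies are causal.

*Model 1 (given routes):* The type also specifies a route, which is a simple path with $h\ge1$ links. A message must finish one hop before it begins the next. Transmissions may be interrupted and resumed, as in [9]. The link demand is $f_e=\Lambda\,\mathbb E[\ell\,1\{e\text{ is on the route}\}]$, and the load is $\rho=\tau(f)$.

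We say that *time sharing* is allowed if the links may be served at any rate vector in $\boldsymbol M$. This is the limit of arbitrarily short frames in [9, Interpretation 2].

*Model 2 (free routes):* The type specifies a source and a destination. A message may be split among paths and is relayed as fluid, so sending it at rate $z$ along a path uses rate $z$ on each link of that path. Time sharing is allowed. Let $r$ be the average end-to-end demand. The load is the least value $\tau^*(r)$ of $\tau(f)$ over the link demands $f$ of multicommodity flows that satisfy $r$.

*Model 3 (packets):* This is Model 1 with $\ell=1$ and with time divided into unit slots. In each slot one matching is chosen, and each of its links carries one whole packet.

Given routes entail no loss of throughput. For a known $r$, an optimal flow can be computed by [9, Proposition 2] and decomposed into paths. Assigning messages to these paths at random gives Model 1 or 3 with $\rho=\tau^*(r)$.

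*Example 1:* Take $\lfloor n/2\rfloor$ disjoint links, each receiving unit-length messages at rate $\rho$. Under any policy the mean unfinished work at a link is at least the $M/D/1$ value $\rho/(2(1-\rho))$. The number of messages is at least the unfinished work. In all three models, therefore, the mean delay is at least $1/(2(1-\rho))$, and the mean number of messages is at least $\lfloor n/2\rfloor\rho/(2(1-\rho))$.

*Example 2:* Take the complete graph with $n$ odd, single-hop traffic, and $f_e=\rho/n$. The load is $\rho$. Each of the $2^{n-1}-n$ odd sets defines a facet of $\boldsymbol M$, with load $\rho_Q=\rho|Q|/n$. The store-and-forward allocation holds on average at least $\sum_Q\rho_Q/(1-\rho_Q)$ messages, which is exponential in $n$. The algorithm below holds at most $3n/(2(1-\rho))$.

## III. Scheduling by Random Bids

### A. The Algorithm

Our main result is the following.

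*Proposition 1:* In Model 1 with $\rho<1$, the algorithm BID below has mean delay at most

$$\frac{3\,\mathbb E[h\ell]}{1-\rho}.$$

It uses neither time sharing nor traffic statistics. It changes the active matching only when a message arrives or finishes a hop. Each such event requires at most one exponential random variable and $O(n^3)$ arithmetic operations.

By Example 1, the constant 3 cannot be replaced by anything less than $1/2$.

We describe the algorithm in a form that covers both Models 1 and 2. A message passes through a sequence of *stages*, and a message in a given stage is a *job*. Each stage has a *class* $c$, and each class has a family of paths. In Model 1 the stages are the hops, the classes are the links, and the only path of a class is the link itself. In Model 2 there is one stage, its class is the source–destination pair, and the family consists of all simple paths joining that pair.

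A vector $(\zeta_p)$ of job speeds is *feasible* if each $\zeta_p$ can be divided among the paths of its class so that the total link usage lies in $\boldsymbol M_\delta$. Proposition 1 uses $\delta=0$.

Each job $p$ holds a bid $u_p>0$. For a finite set $\omega$ of jobs, let

$$V(\omega)=\max\Big\{\sum_{p\in\omega}u_p\zeta_p:\ \zeta\text{ feasible}\Big\}.\tag{3.1}$$

*Algorithm BID:*

1) When a job $p$ begins its stage and finds the other jobs $\omega$, draw an independent exponential variable $\xi$ of mean one. Choose $u_p$ so that $V(\omega+p)=V(\omega)+\xi$. The bid remains fixed until the stage ends.

2) At all times, serve the jobs at speeds $\zeta(\omega)$ that attain the maximum in (3.1). Ties occur only for a null set of bids, and are broken by a fixed rule.

As a function of $u_p$, the difference $V(\omega+p)-V(\omega)$ is convex and nondecreasing, vanishes at zero, and is unbounded. So step 1 determines $u_p$ uniquely. The derivative of this function is $\zeta_p(\omega+p)$ almost everywhere. Hence the bid has probability density

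$$\zeta_p(\omega+p)\,e^{-V(\omega+p)+V(\omega)}.\tag{3.2}$$

In Model 1 with $\delta=0$, (3.1) is a weighted matching problem, and a job on link $e$ bids

$$u_p=V(\omega)-V(\omega^e)+\xi,$$

where $\omega^e$ consists of the jobs on links disjoint from $e$. The new schedule is $p$ together with an optimal matching for $\omega^e$. The new bid exceeds every other bid on $e$, so each link keeps its jobs in a stack, and only the top one matters. An event thus requires at most two weighted matching computations, of $O(n^3)$ operations each [15]. This proves the complexity claim.

### B. The Equilibrium Distribution

On a single link BID is preemptive last-come first-served, whose insensitivity to the length distribution is classical [13]. The next lemma extends the partial balance argument behind such results (see also [4], [21]) to jobs that carry bids. We state it generally enough for use in Section V.

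Let $\nu$ be $\Lambda$ times the distribution of the type $\theta$. A type has a bounded number of stages, and their lengths $\ell_k(\theta)$ have finite means. A job is a point $p=(\theta,k,a,u)$, where $k$ is the stage and $a\in[0,\ell_k(\theta))$ is the service received in that stage. The bid $u$ ranges either over $(0,\infty)$ with Lebesgue measure, or over a single point of mass one.

Let $\psi$ be the measure $\nu(d\theta)\,da\,du$, summed over $k$. Let $\mu=\sum_{m\ge0}\psi^{\otimes m}/m!$, viewed as a measure on finite sets of jobs. The definition gives, for $g\ge0$,

$$\int\sum_{p\in\omega}g(p,\omega-p)\,\mu(d\omega)=\iint g(p,\omega)\,\psi(dp)\,\mu(d\omega).\tag{3.3}$$

*Lemma 2:* Suppose that $W(\omega)>0$ and the speeds $\zeta_p(\omega)$ depend only on the classes and bids, and that

$$\int\zeta_p(\omega+p)\,W(\omega+p)\,du_p=W(\omega).\tag{3.4}$$

Suppose that a job beginning a stage draws its bid with density proportional to this integrand. Suppose also that $\Xi=\int W\,d\mu<\infty$, and that the total speed is bounded away from zero on nonempty states. Then the process regenerates at the empty state with finite mean cycle length, and its equilibrium distribution is $\pi=W\mu/\Xi$.

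*Proof:* An *event* is an arrival or the completion of a stage. Between events each $a_p$ grows at the constant speed $\zeta_p$, and $W$ does not change.

Define two finite measures on states. The first is $\alpha_0=\Lambda\pi$. The second, $\alpha_1$, is obtained by taking $(\omega,\theta)$ according to $\pi\otimes\nu$, adding a job $(\theta,k,0,u)$ with $u$ drawn by the bidding rule, and summing over $k$. We show that $\alpha=\alpha_0+\alpha_1$ is invariant for the chain of states just after events.

Start the process with measure $\alpha$, stop it at the next event, and compute its mean occupation measure. Let $t(\omega)=\min_p a_p/\zeta_p$ be the time for which the motion can be run backward from $\omega$, with $t(\emptyset)=\infty$. The contribution of $\alpha_0$ has density

$$\int_0^{t(\omega)}\Lambda e^{-\Lambda t}\,dt=1-e^{-\Lambda t(\omega)}$$

relative to $\pi$. The measure $\alpha_1$ has density $\zeta_pW/\Xi$ on the face $a_p=0$. After the change of variable $da_p=\zeta_p\,dt$, its contribution has density $e^{-\Lambda t(\omega)}$ relative to $\pi$. The occupation measure is therefore exactly $\pi$.

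Now consider the stopping event. For an arrival, the pair (other jobs, type) has measure $\pi\otimes\nu$. Completions of stage $k$ are described by the flux of the occupation measure through the face $a_p=\ell_k(\theta)$, which has density $\zeta_pW(\omega+p)/\Xi$. By (3.4), integrating out the old bid again gives $\pi\otimes\nu$. So arrivals and completions of nonfinal stages produce $\alpha_1$, while completions of final stages produce $\alpha_0$. This proves invariance.

From every state, the network empties in finite time if no message arrives. Thus the empty state is accessible from every state of a chain with a finite invariant measure. It is therefore positive recurrent, and the mean occupation measure of the chain over one excursion is proportional to $\alpha$. The mean occupation measure in continuous time is then proportional to $\pi$. The lemma follows from the theory of regenerative processes [2, Ch. VI–VII]. ∎

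We record two consequences. By (3.3) and (3.4), for $g\ge0$,

$$\mathbb E_\pi\sum_{p\in\omega}\zeta_p\,g(\theta_p,k_p,\omega-p)=\int\sum_k\ell_k(\theta)\,\mathbb E_\pi g(\theta,k,\omega)\,\nu(d\theta).\tag{3.5}$$

By (3.3) and Little's law, the mean duration of a stage of class $c$ and length $\ell$, conditional on the type, is $\ell\,\mathbb E_\pi w_c$. Here

$$w_c(\omega)=\int\frac{W(\omega+p)}{W(\omega)}\,du_p\qquad(p\text{ of class }c).\tag{3.6}$$

We now check that Lemma 2 applies to BID with $W=e^{-V}$. Let $\lambda_c$ be the rate at which work of class $c$ is offered, and assume that

$$\text{the class rates }\lambda_c/\beta\text{ are feasible, for some }\beta<1.\tag{3.7}$$

When $\delta=0$, this holds with $\beta=\rho$ in both models.

Equation (3.4) follows from (3.2). Any one job can be served alone at speed $1/4$, so $V\ge\frac14\max_pu_p$, and hence $\sum_p\zeta_p\ge1/4$. Finally, give the rate $\lambda_c/\beta$ to the highest bidder in each class. This shows that $V\ge\sum_c(\lambda_c/\beta)\max_{p\text{ of class }c}u_p$. Since $\int_{R_+^m}e^{-z\max_pu_p}\,du=m!/z^m$, we get

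$$\Xi\le\prod_c\sum_{m\ge0}\beta^m<\infty.$$

The same termwise estimate shows that the number of jobs $|\omega|$ has finite mean.

### C. Counting Jobs by Duality

For a vector $y=(y_j)\ge0$, define the *price* of a link by $y[e]=\sum_{j:\,e\in F_j}y_j$. The price $y[c]$ of a class is the least total price of one of its paths. The dual of (3.1) is

$$V(\omega)=\min\{b\cdot y:\ y\ge0,\ \ y[c_p]\ge u_p\text{ for all }p\in\omega\}.\tag{3.8}$$

The feasible set is a polyhedron. Let $y(\omega)$ be the unique feasible point that minimizes, in lexicographic order, first $b\cdot y$, then $\sum_Q|Q|(2n-|Q|)\,y_Q$, and then the coordinates of $y$ in a fixed order. Let $J(\omega)$ be its support.

A family of sets is *laminar* if any two members are disjoint or nested. The existence of laminar dual solutions for matching is classical [6], [7]. We repeat the uncrossing argument because we need it for this particular solution.

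*Lemma 3:* The odd sets in $J(\omega)$ form a laminar family. If $x$ is the link usage of an optimal solution of (3.1), then

$$|J(\omega)|\le\min\{3n/2,\ \kappa\,x(E)\},\qquad\kappa=1+\frac2{1-\delta}.$$

*Proof:* Suppose that odd sets $Q,Q'\in J$ intersect and are not nested. Decrease $y_Q$ and $y_{Q'}$ by a small amount, and increase the following variables by that amount, ignoring sets of size one.

- If $|Q\cap Q'|$ is odd, increase those of the sets $Q\cup Q'$ and $Q\cap Q'$.
- If $|Q\cap Q'|$ is even, increase those of the sets $Q-Q'$ and $Q'-Q$, and those of all nodes in $Q\cap Q'$.

In either case no link price decreases, and $b\cdot y$ does not increase. The second objective strictly decreases, because $z(2n-z)$ is nonnegative, increasing, and strictly concave on $[0,n]$. This contradicts the choice of $y$.

A laminar family of odd sets with a member $Q$ containing all the others has at most $s(Q)$ members. This follows by induction, since the values of $s$ on the maximal proper members sum to an integer less than $s(Q)$. The number of odd sets in $J$ is thus at most the sum of $s(Q)$ over the maximal ones.

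The maximal sets are disjoint, so this sum is at most $n/2$. It is also at most $x(E)$, because $x(F_j)=b_j$ for $j\in J$ by complementary slackness. For the same reason, the number of nodes in $J$ is at most $\min\{n,\,2x(E)/(1-\delta)\}$. ∎

Call a job $p\in\omega$ *tight* if $u_p=y(\omega)[c_p]$, and *slack* otherwise. We claim that

$$p\text{ is slack in }\omega\iff u_p<y(\omega-p)[c_p],\quad\text{and in that case }y(\omega)=y(\omega-p).\tag{3.9}$$

If the inequality holds, then $y(\omega-p)$ is feasible for $\omega$, so it equals $y(\omega)$. Conversely, suppose that $p$ is slack and that the two vectors differ. A short step from $y(\omega)$ toward $y(\omega-p)$ is then feasible for $\omega$ and lexicographically better, which is impossible.

The next proof is in the spirit of the sampling lemma for linear programs [8].

*Lemma 4:* Under (3.7), BID satisfies $\mathbb E_\pi|\omega|\le\mathbb E_\pi|J|/(1-\beta)$.

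*Proof:* Fix the classes of the jobs. The vector of tight bids is the image of $(y_j)_{j\in J}$ under one of finitely many linear maps. So for almost every choice of bids there are at most $|J|$ tight jobs.

By (3.3) and (3.9), the mean number of slack jobs is

$$\frac1\Xi\int\sum_c\lambda_c\int_0^{y(\omega)[c]}e^{-V(\omega)}\,du\,\mu(d\omega)=\mathbb E_\pi\sum_c\lambda_c\,y[c].$$

Let $x\in\boldsymbol M_\delta$ be a link usage that carries the rates $\lambda_c/\beta$. Then

$$\sum_c\lambda_c\,y[c]\le\beta\sum_ex_e\,y[e]\le\beta\,b\cdot y=\beta V.$$

Finally, $V$ is homogeneous of degree one in the bids. With $m$ jobs, the volume of $\{V\le z\}$ is therefore proportional to $z^m$. Conditional on the classes, $V$ thus has a gamma distribution with mean $m$, and so $\mathbb E_\pi V=\mathbb E_\pi|\omega|$. Adding the tight and slack jobs gives

$$\mathbb E_\pi|\omega|\le\mathbb E_\pi|J|+\beta\,\mathbb E_\pi|\omega|.$$

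All terms are finite, and the lemma follows. ∎

In Model 1 we have $x(E)=\sum_p\zeta_p$, and by (3.5) its mean is $\Lambda\,\mathbb E[h\ell]$. Lemmas 3 and 4 and Little's law now give

$$\text{mean delay}\le\frac{\kappa\,\mathbb E[h\ell]}{1-\beta}.\tag{3.10}$$

Taking $\delta=0$, $\kappa=3$, and $\beta=\rho$ completes the proof of Proposition 1.

### D. Delay on Individual Routes

An average can hide poor service on a lightly used route. The following bound rules this out.

*Proposition 2:* In Model 1 with time sharing and $\rho<1$, run BID with $\delta=(1-\rho)/2$. Conditional on its length $\ell$ and its route of $h$ hops, a message has equilibrium mean delay at most

$$\frac{2h\ell}{1-\rho}\Big(6+\ln\frac1{1-\rho}\Big).$$

By (3.6), this follows from the first inequality of the next lemma. The second inequality is needed in Section V.

*Lemma 5:* In Model 1, suppose that $\delta>0$ and $\tau(f)\le1-2\delta$. Then (3.7) holds with $\beta=1-\delta$, and for every link $e$,

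$$\mathbb E_\pi w_e\le\frac1\delta\Big(6+\ln\frac1{2\delta}\Big),\qquad\mathbb E_\pi\exp(\delta w_e/2)\le\frac{125}\delta.$$

*Proof:* The first claim holds because $1-2\delta\le(1-\delta)^2$. Put $\sigma_j=b_j-f(F_j)$. Then $\sigma_j\ge\delta$ for a node, and $\sigma_Q\ge2\delta s(Q)$ for an odd set.

Almost surely the tight jobs lie on distinct links. Let $B$ be the set of these links. We first show that, conditional on $(J,B)$, the variables $y_j$ for $j\in J$ are independent exponentials with rates $\sigma_j$.

By repeated use of (3.9), a state consists of a state $\omega_0$ in which every job is tight, together with an arbitrary set of jobs bidding below the prices of $y(\omega_0)$. Integrating out the latter jobs gives the factor $\exp\sum_ef_e\,y[e]$. So the density of $\omega_0$ relative to $\mu$, on the states in which every job is tight, is proportional to

$$\exp\Big(-b\cdot y+\sum_ef_e\,y[e]\Big)=\exp\Big(-\sum_j\sigma_jy_j\Big).\tag{3.11}$$

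The point $y(\omega_0)$ is a vertex of its dual polyhedron. The linear map $y\mapsto(y[e])_{e\in B}$ is therefore injective on $R^J$. Since $|B|\le|J|$ almost surely, it is a bijection from $R^J$ to $R^B$.

Take any $y'\ge0$ with support $J$, and place the bid $y'[e]$ on each $e\in B$. The cone of feasible directions at $y'$ is

$$\{z:\ z[e]\ge0\text{ for }e\in B,\ \ z_j\ge0\text{ for }j\notin J\}.$$

This cone determines whether $y'$ is lexicographically optimal, and it does not depend on $y'$. Hence, given $(J,B)$, the vector $y$ ranges over the whole positive orthant of $R^J$. The Jacobian is constant, so (3.11) proves the assertion about the conditional law.

By complementary slackness, the optimal link usage $x$ vanishes outside $B$ and satisfies $x(F_j)=b_j$ for $j\in J$. The matrix of this system is the transpose of the bijection above. So $x$ is determined by $(J,B)$.

Now let $e=[i,k]$, and let $x'$ be the restriction of $x$ to $E(i)\cup E(k)$. The vector $x-x'$ is a convex combination of matchings that avoid $i$ and $k$. Therefore $x-x'+(1-\delta)I(\{e\})\in\boldsymbol M_\delta$. Only tight jobs are served, so a new job $p$ on $e$ satisfies

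$$V(\omega+p)-V(\omega)\ge(1-\delta)\Big(u_p-\sum_{j\in J}\gamma_jy_j\Big)^+,\qquad\gamma_j=\frac{x'(F_j)}{1-\delta}.$$

By (3.6), $w_e\le(1-\delta)^{-1}+\sum_j\gamma_jy_j$. Conditional on $(J,B)$, we thus have

$$\delta w_e\le1+\sum_{j\in J}z_j\xi_j,\qquad z_j=\delta\gamma_j/\sigma_j,\tag{3.12}$$

where the $z_j$ are constants and the $\xi_j$ are independent exponentials of mean one.

For nodes, each $\gamma_j$ is at most 1 and their sum is at most 4. For odd sets, $\gamma_Q\le|Q\cap\{i,k\}|$. Hence every $z_j\le1$.

The odd sets of $J$ that contain a given node form a chain, so their values of $s$ are distinct. Each satisfies $s(Q)=x(L(Q))\le(1-\delta)|Q|/2$, which gives $|Q|\le1/\delta$. Consequently

$$\sum_jz_j\le4+2\sum_{1\le s\le1/(2\delta)}\frac1{2s}\le5+\ln\frac1{2\delta}.$$

Taking means in (3.12) gives the first inequality. For the second, use $\mathbb E\exp(z\xi/2)=(1-z/2)^{-1}\le\exp z$ for $0\le z\le1$. The resulting bound is $\exp(11/2)/(2\delta)\le125/\delta$. ∎

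## IV. Joint Routing and Scheduling with Unknown Demand

In Model 2, problem (3.1) is a joint routing and scheduling program of the kind studied in [9, Sec. IV], with the bids as objective coefficients. BID then chooses the routes as well as the schedule.

*Proposition 3:* In Model 2, BID with $\delta=0$ uses no knowledge of the demand $r$. Whenever $\rho=\tau^*(r)<1$, the equilibrium mean number of messages in the network is at most

$$\frac{3n}{2(1-\rho)}.$$

*Proof:* The offered class rates are the components of $r$. By the definition of $\tau^*$, (3.7) holds with $\beta=\rho$. Apply Lemma 4 and the bound $|J|\le3n/2$ of Lemma 3. ∎

*Remark:* The bound does not depend on the number of links, the number of source–destination pairs, the path lengths, or the length distribution. For $\rho\ge1/2$, Example 1 shows that its order is the best possible.

## V. Packets in Slotted Time

*Proposition 4:* In Model 3, let $\epsilon=1-\rho>0$, and suppose that every route has at most $H$ hops. There is a randomized policy, which uses the arrival rates, with mean delay at most

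$$C_0\,\frac{\mathbb Eh+\ln(2H/\epsilon)}{\epsilon},$$

where $C_0$ is an absolute constant.

Like the policies in [11], [17], and [18], ours emulates a simulated continuous-time network. The emulation must respect both the odd-set constraints and the order of the hops, with an error that does not grow with $n$.

We use the Goldberg–Seymour theorem, proved by Chen, Jing, and Zang [5]: *every nonnegative integer vector $f$ is a sum of at most $\max\{d(f)+1,\lceil Z(f)\rceil\}$ indicator vectors of matchings.*

### A. The Simulated Network

Put

$$\delta=\epsilon/4,\qquad K=\lceil150/\epsilon\rceil,\qquad\ell_0=K/(K-74).$$

In the simulation each hop has length $\ell_0$ and is followed by a *rest stage* of length $K$, which uses no link. Since $\ell_0\le(1-\epsilon/2)^{-1}\le2$, the simulated load is $\ell_0\rho\le1-2\delta$.

Simulated jobs carry no bids. Instead, let $\Phi(\omega)$ be the integral of $e^{-V}$ over all bids for the jobs that are not resting, where $V$ ignores the resting jobs. Serve job $p$ at speed

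$$v_p=\Phi(\omega-p)/\Phi(\omega).$$

This is a balanced allocation in the sense of [4]. Resting jobs have speed one. For the others, (3.4) for BID gives $v_p=\Phi(\omega)^{-1}\int\zeta_pe^{-V}du$. Their speeds are thus an average of feasible speed vectors, so they are feasible.

Lemma 2 applies with $W=\Phi$. In equilibrium, the jobs that are not resting have the distribution given by BID with the bids forgotten. By (3.10), with $\kappa\le5$ and $\beta=1-\delta$,

$$\text{mean simulated delay}\le(5\ell_0/\delta+K)\,\mathbb Eh\le2K\,\mathbb Eh.\tag{5.1}$$

Let $U$ be the duration of a given hop of a given route, on link $e$. Then $U=\int_0^{\ell_0}da/v_p$, and Jensen's inequality gives

$$\exp\frac{\delta U}{2\ell_0}\le\frac1{\ell_0}\int_{\text{hop}}v_p\exp\frac{\delta}{2v_p}\,dt.$$

Average over packets. By (3.5), the mean of the right side is

$$\mathbb E_\pi\exp\frac{\delta\,\Phi(\omega+p)}{2\,\Phi(\omega)}.$$

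The ratio $\Phi(\omega+p)/\Phi(\omega)$ is the conditional mean of $w_e$ under BID, given everything except the bids. By Jensen's inequality and Lemma 5, the displayed mean is at most $125/\delta$. In the stationary simulation, the probability that a packet on any given route has a hop lasting longer than $D$ is therefore at most

$$\eta=(500H/\epsilon)\exp(-\epsilon D/16).\tag{5.2}$$

### B. Rounding to Whole Packets

A simulated hop is spread over several frames. The next lemma moves it into a single one of them. The method is iterated rounding [3], [14], which was applied to bipartite switches in [12].

*Lemma 6:* Let finitely many items $p$ have links $e_p$. Let $x_{pt}\ge0$ with $\sum_tx_{pt}=1$, where $t$ ranges over finitely many frames. Given vectors $g^t\in R_+^E$, put

$$f^t(x)=g^t+\sum_px_{pt}\,I(\{e_p\}).$$

Then there is a zero-one array $x^*$, vanishing wherever $x$ does, such that $\sum_tx^*_{pt}=1$ for all $p$ and

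$$\tau(f^t(x^*))\le\tau(f^t(x))+36\quad\text{for all }t.$$

*Proof:* We first show that, for $z\in\boldsymbol M$, the rows $I(F_j)$ of the constraints tight at $z$, restricted to the support of $z$, lie in the span of the node rows and the rows of one laminar family.

Take any $u$ in the cone generated by these restricted rows, and use its entries as bids on the support of $z$. Then $z$ is optimal in (3.1) with $\delta=0$. By Lemma 3 and complementary slackness, $u$ is a combination of node rows and the rows of a laminar family. The cone is thus covered by finitely many subspaces of the stated form. Being convex, it lies in one of them.

Let $\tau_t$ be the initial value of $\tau(f^t(x))$. A variable that reaches 0 or 1 is fixed from then on, and the others are *live*. The variable $x_{pt}$ *meets* the pair $(i,t)$ if $i$ is an end of $e_p$. Initially all variables are *held*, and some will be *released*. Let $\tilde f^t$ be $f^t$ computed with every released variable frozen at its value at the time of release. Repeat the following two steps while live variables remain.

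1) As long as some pair $(i,t)$ meets between 1 and 12 held live variables, release them and charge them to $(i,t)$.

2) Move the live variables to a vertex of the polytope defined by $0\le x_{pt}\le1$ and the following conditions.

- a) $\sum_tx_{pt}=1$ for every $p$.
- b) $f^t(E(i))$ is unchanged whenever $(i,t)$ meets at least 13 live variables.
- c) $\tilde f^t\in\tau_t\boldsymbol M$ for every $t$.

The polytope contains the current point. We claim that step 2 fixes at least one variable. Suppose instead that all $k$ live variables remain strictly between 0 and 1. The tight constraints among a)–c) must then have rank $k$.

An item with a live variable has at least two, so a) contributes at most $k/2$ to the rank. Each variable meets two pairs, so b) contributes at most $2k/13$.

For c), let $N_t$ be the set of nodes $i$ such that $(i,t)$ meets a held live variable. By step 1, $\sum_t|N_t|\le2k/13$. The links of these variables lie in $L(N_t)$ and in the support of $\tilde f^t$. A laminar family has at most $|N_t|$ distinct intersections with $N_t$ of size two or more. By the first part of the proof, frame $t$ contributes at most $2|N_t|$ to the rank.

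The total rank is therefore at most $k/2+6k/13<k$. This contradiction proves the claim, so the procedure ends with a zero-one array.

Each pair $(i,t)$ is charged at most once. In frame $t$, at most $12|Q|\le36s(Q)$ released variables therefore have links in $L(Q)$. By c), the final vector satisfies $f^t(L(Q))\le(\tau_t+36)s(Q)$. By b), $f^t(E(i))$ does not change until at most 12 live variables meet $(i,t)$, so its final value is at most $\tau_t+12$. Lemma 1 completes the proof. ∎

### C. The Policy and Its Delay

Put

$$D=K\lceil C\ln(2H/\epsilon)\rceil,\qquad S=2HD,\qquad T=KS^2.$$

By (5.2), $\eta\le(500H/\epsilon)(2H/\epsilon)^{-9C}$. On the other hand, $T$ is bounded by a fixed polynomial in $C$ and $2H/\epsilon$. Since $2H/\epsilon\ge2$, we can fix an absolute constant $C\ge1$ such that

$$HT^2\sqrt\eta\le1.\tag{5.3}$$

*Batches:* Batch $m\ge0$ consists of the packets arriving in $[mT,(m+1)T)$. It has its own copy of the simulation. The copy starts at time $mT$ with dummy jobs drawn independently from the equilibrium distribution. It receives the real arrivals until $(m+1)T$, and independent dummy arrivals at the same rates afterward. The copies are thus stationary and mutually independent.

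A hop of a real packet is *regular* if it and all earlier hops of that packet last at most $D$ in the simulation. A packet with a hop that is not regular is *stranded*. All regular hops of batch $m$ end by time $(m+1)T+S$.

*Rounding:* Starting at $mT$, divide the time of copy $m$ into frames of length $K$ and into blocks of length $D$, both numbered from zero. Let $x_{pt}$ be the fraction of hop $p$ served in frame $t$. The total load of each frame, including dummies, has $\tau\le K/\ell_0=K-74$.

At the end of block $j+1$, apply Lemma 6 to the regular hops that began in block $j$, treating all other load as the vectors $g^t$. Only the frames of blocks $j$ and $j+1$ are affected, and their loads are known by then.

Each frame is rounded at most twice, so its final load has $\tau\le K-2$. Discard everything except the regular hops. By the Goldberg–Seymour theorem, those assigned to one frame can be transmitted in $K-1$ slots. The contents of frame $t$ are final by time $mT+tK+2D$.

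*Transmission:* For $0\le t<(T+S)/K$, transmit frame $t$ of batch $m$ starting at time

$$mT+tK+2D+(2S-t)^+.\tag{5.4}$$

Successive starting times differ by at least $K-1$. The last frame ends by time $(m+1)T+2D+S$, and the first frame of the next batch starts $S$ slots after that time. Each packet arrives before its first hop is transmitted. The rest stages force its successive hops into strictly increasing frames. So the schedule is causal and valid, and it carries out every regular hop.

*Cleanup:* At time $(m+1)T+2D+S$, add the stranded packets of batch $m$ to a waiting list. Then perform two *rounds*, which take $2H\le S$ slots. A round selects a maximal set of waiting packets with pairwise node-disjoint routes, and delivers them in $H$ slots.

It remains to bound the delay. By (5.4), the delay of a packet that is not stranded exceeds its simulated delay by at most $2D+K+(2S-t)^+$, where $t$ is the frame of its last hop. The last term is nonzero only for packets arriving in the first $2SK$ time units of their batch. Its mean is therefore at most $2S\cdot2SK/T=4$. By (5.1), these packets contribute at most

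$$2K\,\mathbb Eh+2D+K+4\tag{5.5}$$

to the mean delay.

For the stranded packets we use a quadratic drift argument with queues grouped by node, as in Neely [16]. In one batch, let $Y_i$ be the number of packets whose routes contain node $i$, and let $X_i\le Y_i$ be the number of these that are stranded. The variable $Y_i$ is Poisson with mean $\bar Y_i\le T$. We have $\mathbb EX_i\le\eta\bar Y_i$ and $\sum_i\bar Y_i\le2H\Lambda T$. By the Cauchy–Schwarz inequality,

$$\mathbb EX_i^2\le\mathbb E[X_i^{1/2}Y_i^{3/2}]\le(\mathbb EX_i\,\mathbb EY_i^3)^{1/2}\le3T\sqrt\eta\,\bar Y_i.$$

Summing over $i$ and using (5.3) gives

$$\sum_i\mathbb EX_i^2\le6\Lambda.\tag{5.6}$$

Let $q_i$ be the number of packets on the waiting list whose routes contain $i$, and put $\Psi=\sum_iq_i^2$. Let $R_m$ be the length of the list after cleanup $m$, with $R_{-1}=0$. Batch $m$ is independent of the list that it joins. By (5.3) and (5.6), it raises $\mathbb E\Psi$ by at most

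$$2(H+1)\eta T\,\mathbb ER_{m-1}+6\Lambda\le\mathbb ER_{m-1}+6\Lambda.$$

In a round, the route of every waiting packet meets a selected route, by maximality. The round lowers $\Psi$ by the sum of $2q_i-1\ge q_i$ over the nodes of the selected routes. This sum is at least the length of the list before the round. The two rounds thus lower $\Psi$ by at least $2R_m$. Summing over batches and using $\Psi\ge0$, we find that the running averages of $\mathbb ER_m$ are at most $6\Lambda$.

A stranded packet spends at most $2T$ in the network up to the end of its first cleanup. It spends at most $T$ more for each cleanup that leaves it waiting. By (5.6), a batch has on average at most $6\Lambda$ stranded packets. Their total delay per batch is thus at most $18\Lambda T$ on average, which adds at most 18 to the mean delay. Together with (5.5), this proves Proposition 4.

## VI. Variations

### A. Unequal Transmission Rates

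Suppose that node $i$ transmits to node $k$ at rate $C_{ik}$, as in [9, Interpretation 3]. A hop then has length $\ell/C_{ik}$. Lemma 2 allows the length to depend on the stage. Propositions 1 and 2 therefore hold with $h\ell$ replaced by the sum of the hop lengths, and with $f$ defined from these lengths.

### B. Other Sets of Conversations

Replace $\boldsymbol M$ by any bounded region $\{x\ge0:Ax\le b\}$ with $A\ge0$ and $b>0$. Allow time sharing, and define the load relative to this region. The proofs of Lemmas 2 and 4 are unchanged, with link prices $A^Ty$ and with another positive constant in place of the speed $1/4$.

The rows of $A$ indexed by $J$ are linearly independent. Otherwise $y$ could be moved in two opposite directions without changing any link price, and one of them would be a lexicographic improvement. So in Models 1 and 2, BID holds on average at most

$$\frac{\operatorname{rank}A}{1-\rho}\le\frac{|E|}{1-\rho}$$

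messages, however many constraints the region has.

### C. What Is Not Proved

All the policies are centralized, and the analysis requires Poisson arrivals. The policy of Section V evaluates the integrals $\Phi$, and we have not shown that it runs in polynomial time. We do not know whether the logarithms in Propositions 2 and 4 are necessary. Finally, the delay is always at least $h\ell$ in Models 1 and 3, and Example 1 shows that the factor $1/(1-\rho)$ is necessary in the worst case. We do not claim that their product is a lower bound for long routes.
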